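# A Short Proof for the Stochastic Trace and Diagonal Estimators of Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma, Pratap and Kang [1] estimate the diagonal and the trace of an $N$-order tensor from tensor-vector queries. Their main theorem gives the mean, variance and covariance of the coordinates of the diagonal estimator. We prove these formulas in a few lines. The mean and the covariance are read off as coefficients of polynomials, by the argument behind Glynn's formula for the permanent, and the variance follows from Pythagoras' theorem. The trace formula follows, and one application of Cauchy–Schwarz gives both its Rademacher and its Gaussian bound. The proof covers every order and every i.i.d. probe distribution allowed in the theorem, and needs only limited independence. We also show that the words "pairwise independent" in the original statement must be strengthened.

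## 1. Introduction

When a matrix is available only through matrix-vector products, its diagonal can be read with $d$ queries to the standard basis. A single random query already gives an unbiased estimate.

**Theorem 1 (Matrix estimators [2, 3]).** *Let $\mathbf A\in\mathbb R^{d\times d}$, let $\mathbf g$ have independent Rademacher entries, and put $y_i=g_i(\mathbf A\mathbf g)_i$. Then $E[y_i]=a_{i,i}$ and $\operatorname{Var}(y_i)=\sum_{j\ne i}a_{i,j}^2$. The sum $\mathbf g^T\mathbf A\mathbf g$ has mean $\operatorname{tr}(\mathbf A)$ and, for symmetric $\mathbf A$, variance $2\sum_{i\neq j}a_{i,j}^2$.*

Verma, Pratap and Kang extended both estimators to tensors by using a separate random vector, or *probe*, in each contracted mode.

**Definition 2 (Tensor estimators [1]).** Let $\mathcal A\in\mathbb R^{d\times\cdots\times d}$ have order $N\ge2$, and let $\mathbf g^{(1)},\dots,\mathbf g^{(N-1)}\in\mathbb R^d$ be random vectors. With $*$ for the entrywise product and $\bar\times_t$ for contraction in mode $t$, set
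$$
\mathbf g=\mathbf g^{(1)}*\cdots*\mathbf g^{(N-1)},\qquad
\mathbf v=\mathcal A\,\bar\times_1\mathbf g^{(1)}\cdots\bar\times_{N-1}\mathbf g^{(N-1)}.
$$
The *diagonal estimator* is $\mathbf y=\mathbf g*\mathbf v$, and the *trace estimator* is $X=\mathbf g^T\mathbf v$.

The estimators and their moment formulas are due to [1]. This paper contributes the following.

- **Contribution 1.** We give a short proof of the main theorem [1, Theorem 12], restated here as Theorem 6. The original proof expands three moments separately, factors them over the modes, and evaluates the factors with four case tables. Ours uses one rule: a monomial has mean zero if some variable occurs in it exactly once. A degree count then settles the mean and the covariance together.

- **Contribution 2.** We derive the trace theorem [1, Theorem 17] in a form where the cross terms are paired by an involution (Theorem 8). One inequality then replaces the separate Rademacher and Gaussian calculations (Corollary 9).

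One hypothesis needs correcting. Definitions 3 and 4 of [1] use i.i.d. entries, while Theorems 12 and 17 there ask only for pairwise independence. The proof in [1] uses more than that: it factors expectations across probes, and across up to four entries of one probe. With pairwise independence alone the statement is false (Proposition 11). We work under Assumption 3, which supplies these factorizations and includes the i.i.d. case.

**Organization of the paper.** Section 2 reviews earlier work, and Section 3 fixes notation and the assumption on the probes. Section 4 contains the proofs. Section 5 examines the independence hypothesis, and Section 6 concludes.

## 2. Related Work

Hutchinson [2] analysed the Rademacher trace estimator, and Bekas, Kokiopoulou and Saad [3] introduced its diagonal counterpart. Baston and Nakatsukasa [4] recover the variance of the first from the variances and covariances of the second. The tensor analysis in [1] proceeds in the same order, as does ours. We know of no earlier proof of the general tensor theorem other than that of [1].

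Bujanović and Kressner [5] and Meyer and Avron [6] study trace estimation with Kronecker products of random vectors. Each $y_i$ is a quadratic form in such a product, so [6, Theorem 1] applies to it. That theorem uses partial traces and partial transposes, and gives the exact variance for Gaussian probes and an upper bound for Rademacher probes. Chen, Sun and Xi [7] use tensor-vector queries to estimate the Frobenius norm.

The idea we borrow comes from permanent estimation. Glynn's formula [8] and Gurvits's algorithm [9] multiply a product of linear forms by $x_1\cdots x_n$ and average over random signs, which isolates the coefficient of $x_1\cdots x_n$. Aaronson and Hance [10, Section 2] give an account, and Williams [11] treats general variables of mean zero and variance one. Lemma 5 is this known argument. Our observation is that the mean and covariance formulas of [1] are both instances of it.

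Discarding monomials with an unrepeated variable under four-wise independence is familiar from Alon, Matias and Szegedy [12]. Braverman et al. [13] analyse products of independent four-wise independent sign vectors.

## 3. Preliminaries

Put $m=N-1$ and $[d]=\{1,\dots,d\}$. For $\mathbf j=(j_1,\dots,j_m)\in[d]^m$ and $i\in[d]$, write $a_{\mathbf j,i}=a_{j_1,\dots,j_m,i}$, and let $s(\mathbf j,i)$ be the number of $t$ with $j_t=i$. The trace is $\operatorname{tr}(\mathcal A)=\sum_i a_{i,\dots,i}$, and $\|\mathcal A\|_F^2$ is the sum of the squares of all entries.

In terms of the monomials $w_{\mathbf j}=g^{(1)}_{j_1}\cdots g^{(m)}_{j_m}$, Definition 2 reads
$$
g_i=w_{(i,\dots,i)},\qquad v_i=\sum_{\mathbf j}a_{\mathbf j,i}\,w_{\mathbf j},\qquad y_i=g_iv_i. \tag{1}
$$
When speaking of degrees and coefficients, we treat the probe entries as formal variables. We write $[u]F$ for the coefficient of the monomial $u$ in the polynomial $F$.

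**Assumption 3.** Every probe entry has mean $0$, second moment $1$ and fourth moment $\kappa<\infty$. Any set of entries containing at most four from each probe is mutually independent.

This holds for i.i.d. entries with these moments, and also for independent probes whose entries are four-wise independent. Always $\kappa\ge1$. Rademacher entries (uniform on $\pm1$) have $\kappa=1$, and standard Gaussian entries have $\kappa=3$.

Under Assumption 3, a monomial of degree at most four in each probe is integrable, and its expectation factors over its variables. Hence:

> $(\star)$ Such a monomial has mean zero if some variable occurs in it exactly once.

The next result is used only for the sample bound in Corollary 10(i).

**Theorem 4 (Hypercontractive concentration; see [14]).** *There is an absolute constant $R$ such that every nonconstant polynomial $f$ of degree at most $q$ in independent Rademacher variables, or in independent standard Gaussian variables, satisfies*
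$$
\Pr\big(|f-E[f]|\ge\lambda\big)\le \exp\!\Big(2-\big(\lambda^2/(R\operatorname{Var}(f))\big)^{1/q}\Big)\qquad(\lambda>0).
$$

## 4. The estimators and their analysis

Assumption 3 is in force throughout this section.

### 4.1. Intuition for the proof

Take $N=2$, so that $y_1y_2=(g_1g_2)(v_1v_2)$. A term of the quadratic $v_1v_2$ contributes to the expectation only if it contains both $g_1$ and $g_2$. Having degree two, it then contains nothing else. So $E[y_1y_2]$ is the coefficient of $g_1g_2$ in $v_1v_2$, namely the permanent $a_{1,1}a_{2,2}+a_{2,1}a_{1,2}$. This reasoning only compares degrees, so it works for any number of modes.

**Lemma 5 (Coefficient extraction).** *Let $u$ be a product of $r$ distinct variables and $F$ a homogeneous polynomial of degree $r$, both of degree at most two in each probe. Then $E[uF]=[u]F$.*

*Proof.* We have $E[u^2]=1$. Any other monomial $w$ of $F$ has the same degree as $u$, so it omits some variable of $u$. That variable occurs exactly once in $uw$, and $E[uw]=0$ by $(\star)$. ∎

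### 4.2. Diagonal entries estimator

**Theorem 6 ([1, Theorem 12]).** *For all $i\in[d]$ and all distinct $p,q\in[d]$,*
$$
E[y_i]=a_{i,\dots,i}, \tag{2}
$$
$$
\operatorname{Var}(y_i)=\sum_{\mathbf j}\kappa^{s(\mathbf j,i)}a_{\mathbf j,i}^2-a_{i,\dots,i}^2, \tag{3}
$$
$$
\operatorname{Cov}(y_p,y_q)=\sum_{\substack{\mathbf j,\mathbf k:\ \{j_t,k_t\}=\{p,q\}\\ \text{for all }t}}a_{\mathbf j,p}\,a_{\mathbf k,q}-a_{p,\dots,p}\,a_{q,\dots,q}. \tag{4}
$$

*Proof.* By (1) and Lemma 5, applied with $r=m$ and $r=2m$,
$$
E[y_i]=[g_i]\,v_i=a_{i,\dots,i},\qquad E[y_py_q]=[g_pg_q]\,(v_pv_q).
$$
Since $w_{\mathbf j}w_{\mathbf k}=g_pg_q$ means that $\{j_t,k_t\}=\{p,q\}$ for all $t$, this proves (2) and (4).

The summands of $y_i=\sum_{\mathbf j}a_{\mathbf j,i}\,g_iw_{\mathbf j}$ are orthogonal by $(\star)$: if $j_t\ne k_t$, one of these two indices differs from $i$, and its variable occurs exactly once in $g_i^2w_{\mathbf j}w_{\mathbf k}$. In $(g_iw_{\mathbf j})^2$, exactly $s(\mathbf j,i)$ variables have exponent four and the rest have exponent two, so its mean is $\kappa^{s(\mathbf j,i)}$. Pythagoras' theorem gives (3). ∎

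Grouping the terms of (3) by the value of $s(\mathbf j,i)$ gives the form printed in [1]. The variance statements of [1, Corollaries 13 and 14] are the cases $\kappa=1$ and $\kappa=3$ of (3) and of the next bound.

**Corollary 7.** *For every $i$, with equality when $\kappa=1$,*
$$
\operatorname{Var}(y_i)\le(\kappa^{N-1}-1)\,a_{i,\dots,i}^2+\kappa^{N-2}\sum_{\mathbf j\ne(i,\dots,i)}a_{\mathbf j,i}^2 .
$$

*Proof.* The exponent in (3) is $N-1$ for $\mathbf j=(i,\dots,i)$ and at most $N-2$ otherwise. ∎

**Note.** The same argument computes higher mixed moments. Let $S\subseteq[d]$, and suppose that all entries are independent and have finite moments of order $|S|+1$. Then $(\star)$ applies to every monomial of $\prod_{p\in S}y_p$. The proof of Lemma 5, with $u=\prod_{p\in S}g_p$ and $F=\prod_{p\in S}v_p$, gives
$$
E\Big[\prod_{p\in S}y_p\Big]=\sum_{\sigma_1,\dots,\sigma_m\in\operatorname{Sym}(S)}\ \prod_{p\in S}a_{\sigma_1(p),\dots,\sigma_m(p),p},
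$$
because a term of $F$ contributes to $[u]F$ exactly when it uses each index of $S$ once in each mode. This is the multidimensional permanent (see [15]) of the principal subtensor on $S$. Formulas (2) and (4) correspond to $|S|=1$ and $|S|=2$.

### 4.3. Trace estimator

Let $D=\sum_i a_{i,\dots,i}^2$. Let $T$ be the set of indices $\alpha\in[d]^N$ whose coordinates take exactly two distinct values. For $\alpha\in T$, obtain $\bar\alpha$ by exchanging the two values. The map $\alpha\mapsto\bar\alpha$ is an involution of $T$.

**Theorem 8 ([1, Theorem 17]).** *We have $E[X]=\operatorname{tr}(\mathcal A)$ and*
$$
\operatorname{Var}(X)=\sum_{\alpha\in[d]^N}\kappa^{s(\alpha)}a_\alpha^2-D+\sum_{\alpha\in T}a_\alpha a_{\bar\alpha}. \tag{5}
$$

*Proof.* Since $X=\sum_p y_p$, the mean follows from (2), and
$$
\operatorname{Var}(X)=\sum_p\operatorname{Var}(y_p)+\sum_{p\ne q}\operatorname{Cov}(y_p,y_q).
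$$
Substituting (3) and (4) gives the formula as it appears in [1].

In (4), the term with $\mathbf j=(p,\dots,p)$ cancels the subtracted product. Every other term is $a_\alpha a_{\bar\alpha}$ with $\alpha=(\mathbf j,p)\in T$. Each $\alpha\in T$ arises exactly once, since $p$ is its last coordinate and $q$ is its other value. This gives (5). ∎

**Corollary 9.** *We have*
$$
\operatorname{Var}(X)\le(\kappa^{N-1}-1)\,D+(\kappa^{N-2}+1)\big(\|\mathcal A\|_F^2-D\big). \tag{6}
$$
*In particular, as in [1, Corollaries 18 and 19], the variance is at most $2(\|\mathcal A\|_F^2-D)$ for Rademacher probes and at most $(3^{N-1}-1)\|\mathcal A\|_F^2$ for Gaussian probes.*

*Proof.* By Cauchy–Schwarz,
$$
\sum_{\alpha\in T}a_\alpha a_{\bar\alpha}\le\sum_{\alpha\in T}a_\alpha^2\le\|\mathcal A\|_F^2-D.
$$
The rest of (5) is bounded by summing Corollary 7 over $i$. For the two special cases, set $\kappa=1$, or set $\kappa=3$ and use $3^{N-2}+1\le3^{N-1}-1$. ∎

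For $d\ge2$, neither coefficient in (6) can be lowered. Equality holds whenever the only nonzero off-diagonal entries are $a_{2,1,\dots,1}=a_{1,2,\dots,2}$.

The sample bounds of [1] now follow by the same two standard arguments used there.

**Corollary 10.** *Let $Z$ be $y_i$ or $X$, with mean $\mu\ne0$. Let $V>0$ be an upper bound on its variance, such as that of Corollary 7 or 9. For $\epsilon>0$ and $0<\delta<1$, each of the following is within $\epsilon|\mu|$ of $\mu$ with probability at least $1-\delta$.*

*(i) For i.i.d. Rademacher or Gaussian entries, the average of $K$ independent copies of $Z$, where*
$$
K\ge \frac{RV\,(2+\ln(1/\delta))^{2(N-1)}}{\epsilon^2\mu^2}.
$$

*(ii) The median of $r=\lceil8\ln(1/\delta)\rceil$ independent averages, each of $\lceil4V/(\epsilon^2\mu^2)\rceil$ independent copies of $Z$.*

*Proof.* In (i), the average is a polynomial of degree at most $2(N-1)$ with variance at most $V/K$. If it is constant there is nothing to prove. Otherwise apply Theorem 4 with $\lambda=\epsilon|\mu|$.

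In (ii), each average fails with probability at most $1/4$ by Chebyshev's inequality. By Hoeffding's inequality, at least half of them fail with probability at most $e^{-r/8}\le\delta$. ∎

## 5. The independence hypothesis

Assumption 3 holds when the entries have the stated moments and are $4(N-1)$-wise independent. For $d\ge4$ this order of independence cannot be lowered, even by one.

**Proposition 11.**

*(i) For $N\ge3$ and $d\ge2$, there are pairwise independent Rademacher entries and a tensor for which $y_1$ and $X$ are biased.*

*(ii) For $N\ge2$ and $d\ge4$, there are $(4N-5)$-wise independent Rademacher entries and a tensor for which (4) fails.*

*Proof.* For $b\in\{2,4\}$, choose all probe entries uniformly from $\{\pm1\}$, conditioned on $g_1\cdots g_b=1$. This is a single parity constraint on $bm$ signs. A set of at most $bm-1$ entries omits one of those signs, and the constraint can be solved for the omitted sign. The entries of the set are therefore independent and uniform.

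(i) Take $b=2$, so that $bm-1\ge3$. Let $a_{2,\dots,2,1}=1$ be the only nonzero entry. Then $X=y_1=g_1g_2=1$ always, although the diagonal is zero.

(ii) Take $b=4$, so that $bm-1=4N-5$. Let $a_{2,\dots,2,1}=a_{4,\dots,4,3}=1$ be the only nonzero entries. Then $y_1=g_1g_2$ and $y_3=g_3g_4$ are the same uniform sign, so their covariance is $1$. The right side of (4) is $0$. ∎

Other ways of repairing the hypothesis need no new proof. Formulas (2)–(4) prescribe $E[y_p]$ and $E[y_py_q]$, including $p=q$, as linear and quadratic forms in $\mathcal A$. By comparing coefficients, they hold for all tensors if and only if the moments $E[g_pw_{\mathbf j}]$ and $E[g_pg_qw_{\mathbf j}w_{\mathbf k}]$ have the values they have under Assumption 3. These values are all that the proof of Theorem 6 uses.

## 6. Conclusion & open questions

The moment formulas of Verma, Pratap and Kang follow from coefficient extraction and orthogonality. The same argument identifies the mixed moments of distinct coordinates of $\mathbf y$ as permanents of principal subtensors. We leave two questions.

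*a)* Is there an equally simple description of the higher moments with repeated coordinates? It could sharpen Corollary 10(i).

*b)* Proposition 11 concerns the exact formulas. How much independence is needed if (6) only has to hold up to a constant factor?
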